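\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Cf}{C_f^{\otimes}}
\newcommand{\E}{\mathbb{E}}

\title{A short convergence proof of the block-coordinate Frank-Wolfe algorithm for semi-relaxed optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-relaxed optimal transport (OT) keeps one marginal constraint and replaces the other by a quadratic penalty. Fukunaga and Kasai bounded the number of iterations that the block-coordinate Frank-Wolfe (BCFW) algorithm needs for this problem. Their proof combines a general BCFW convergence theorem, a Hessian estimate of the curvature, and an estimate of the initial duality gap. We give a self-contained proof of less than a page, which expands one square and runs a one-line induction. It uses no duality gap, Hessian or case distinction. It covers every initial point and every real cost matrix, and it gives smaller constants. The same expansion proves the equality of the linearization and Lagrangian duality gaps. Two examples show that each term of the error bound is tight up to an absolute constant.
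\end{abstract}

\section{Introduction}

The optimal transport (OT) problem asks for the cheapest way to move one probability distribution onto another \cite{PeyreCuturi}. In applications such as color transfer, it is useful to let one marginal deviate from its prescribed value \cite{Rabin}. Charging a quadratic penalty for the deviation gives the {\it semi-relaxed} problem \cite{Blondel}. Its feasible set is a product of simplices, one for each column of the transport matrix. It is therefore well suited to the block-coordinate Frank-Wolfe (BCFW) algorithm of Lacoste-Julien et al.\ \cite{LJSP}, which changes one random column at a time.

Fukunaga and Kasai \cite{FK21,FK22} analyzed this approach. For $n$ columns, a cost matrix $\mat{C}$ and a relaxation parameter $\lambda$, their main theorem bounds the expected error after $k$ iterations by $\frac{2n}{k+2n}(\Cf+h_0)$. Here $h_0$ is the initial error, and the curvature constant satisfies $\Cf\le 4/\lambda$. They conclude that precision $\epsilon$ takes $\mathcal{O}(\frac{n}{\lambda\epsilon})$ iterations if $\|\mat{C}\|_\infty\le 2/\lambda$, and at most $2n\|\mat{C}\|_\infty/\epsilon$ further iterations otherwise.

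Their proof passes through the duality gap twice: once inside the general theorem quoted from \cite{LJSP}, and once to estimate $h_0$. The statement concerns only objective values, and both passages can be removed. The contributions of this paper are as follows.
\begin{itemize}
\item We prove the whole theorem from the expansion of a square and the diameter of a simplex. The expansion supplies the curvature, the progress of one step, and the comparison with the optimum. No convergence result is quoted.
\item We bound $h_0$ by the range of the objective. This replaces the longest computation in the original proof by one line, and it makes the special initial point of \cite{FK21} unnecessary.
\item We obtain the duality gap theorem of \cite{FK21} from the same expansion, and we show that neither term of our error bound can be improved by more than a constant factor.
\end{itemize}
The scalar recursion at the center of the proof is the classical one, and we claim no new mechanism of convergence. The simplification lies in how the recursion and its constants are obtained.

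Section~\ref{sec:prelim} fixes notation and reviews the existing proofs. Section~\ref{sec:main} describes the algorithm and states the results. Complete proofs follow in the supplementary sections, and the proof of the main theorem is Section~\ref{app:main} alone.

\section{Preliminary and related work}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\Delta_m=\{\vec{x}\in\mathbb{R}^m:\vec{x}\ge\vec{0},\ \sum_jx_j=1\}$. The all-ones vector of length $n$ is $\vec{1}_n$, and the standard unit vectors are $\vec{e}_j$. The $i$-th columns of matrices $\mat{C},\mat{T},\mat{X}$ are $\vec{c}_i,\vec{t}_i,\vec{x}_i$. The norm $\|\cdot\|$ is Euclidean, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and $\|\mat{C}\|_\infty$ is the largest absolute value of an entry of $\mat{C}$.

\subsection{Semi-relaxed optimal transport}

Given $\vec{a}\in\Delta_m$, $\vec{b}\in\Delta_n$, $\mat{C}\in\mathbb{R}^{m\times n}$ and $\lambda>0$, the problem is
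\begin{equation}
\label{eq:problem}
\min_{\mat{T}\in\mathcal{M}}\left\{f(\mat{T}):=\langle\mat{T},\mat{C}\rangle+\frac{1}{2\lambda}\|\mat{T}\vec{1}_n-\vec{a}\|^2\right\},
\qquad \mathcal{M}=b_1\Delta_m\times\dots\times b_n\Delta_m .
\end{equation}
Since $\mathcal{M}$ is compact, a minimizer $\mat{T}^*$ exists. The gradient with respect to the $i$-th column is
\[
\nabla_if(\mat{T})=\vec{c}_i+\frac1\lambda(\mat{T}\vec{1}_n-\vec{a}).
\]

\subsection{Block-coordinate Frank-Wolfe algorithm}

The Frank-Wolfe (FW) algorithm \cite{FW} moves toward a minimizer of the linearized objective. The BCFW algorithm does so in a single factor of a product domain.

\medskip\noindent
{\bf General analyses.} Lacoste-Julien et al.\ \cite{LJSP} extend the FW analysis of Clarkson \cite{Clarkson} and Jaggi \cite{Jaggi} to random blocks. They express the expected progress through the linearization duality gap, bound the gap from below by the error, and solve the resulting recursion by induction. Zhang et al.\ \cite{ZWRG} start from the same progress lemma and solve the recursion by a weighted summation. Theirs is the shortest general analysis known to us. It also shows that the contribution of $h_0$ decays like $k^{-2}$. That refinement is due to them, and their equation (36) is slightly sharper than our inequality (\ref{eq:rate}). Deterministic block orders are treated in \cite{BPS,BHPW}.

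\medskip\noindent
{\bf Analysis for the semi-relaxed problem.} A general analysis leaves $\Cf$ and $h_0$ to be estimated. Fukunaga and Kasai \cite[Supplementary B and C]{FK21} bound the curvature through Taylor's theorem and the $mn\times mn$ Hessian. They bound $h_0$ by expanding the duality gap at the point $(b_1\vec{e}_1,\dots,b_n\vec{e}_1)$, using $\mat{C}\ge\mat{0}$, and then distinguish two ranges of $\|\mat{C}\|_\infty$. The conference version \cite{FK22} states the result for an arbitrary initial point and refers to \cite{FK21} for the proof.

Our proof shares the averaging over blocks and the recursion (\ref{eq:rec}) with \cite{LJSP,ZWRG}. In place of the gap, it compares the chosen vertex directly with an optimal solution. This comparison is a textbook device for the ordinary FW algorithm \cite[Section 3.3]{Bubeck}.

\section{Block-coordinate Frank-Wolfe algorithm for the semi-relaxed problem}
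\label{sec:main}

\subsection{Algorithm description}

Algorithm~\ref{alg:bcfw} is the method of \cite{FK21} with uniform sampling and the decay stepsize. Its iterates stay in $\mathcal{M}$ because $0<\gamma_k\le1$. The vertex $\vec{s}_i$ minimizes $\langle\nabla_if(\mat{T}^{(k)}),\cdot\,\rangle$ over $b_i\Delta_m$, however ties are broken.

\begin{algorithm}[ht]
\caption{BCFW for semi-relaxed OT}
\label{alg:bcfw}
\begin{algorithmic}[1]
\Require $\mat{T}^{(0)}\in\mathcal{M}$
\For{$k=0,1,2,\dots$}
\State Draw $i\in[n]$ uniformly, independently of the past
\State Set $\vec{s}_i=b_i\vec{e}_j$, where $j$ indexes a smallest entry of $\nabla_if(\mat{T}^{(k)})$
\State Set $\gamma_k=2n/(k+2n)$
\State Set $\vec{t}_i^{(k+1)}=(1-\gamma_k)\vec{t}_i^{(k)}+\gamma_k\vec{s}_i$ and keep the other columns
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

\subsubsection{Convergence analysis}

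The theorem is stated in terms of the following constant.

\begin{Def}[Curvature constant \cite{LJSP}]
\label{def:curv}
Set $\Cf=\sum_{i=1}^nC_f^{(i)}$ with
\[
C_f^{(i)}=\sup\ \frac{2}{\gamma^2}\Big(f(\mat{Y})-f(\mat{T})-\langle\nabla_if(\mat{T}),\vec{y}_i-\vec{t}_i\rangle\Big).
\]
The supremum is over $\mat{T}\in\mathcal{M}$, $\vec{s}\in b_i\Delta_m$ and $\gamma\in(0,1]$, and $\mat{Y}$ is $\mat{T}$ with its $i$-th column replaced by $\vec{t}_i+\gamma(\vec{s}-\vec{t}_i)$.
\end{Def}

\begin{Thm}
\label{thm:main}
Run Algorithm~\ref{alg:bcfw} from any $\mat{T}^{(0)}\in\mathcal{M}$, and let $h_k=\E[f(\mat{T}^{(k)})]-f(\mat{T}^*)$. Then $\Cf\le2\|\vec{b}\|^2/\lambda\le2/\lambda$, and for every $k\ge0$,
\begin{equation}
\label{eq:rate}
h_k\ \le\ \gamma_k\Cf+\gamma_k^2h_0\ \le\ \frac{2n}{k+2n}\,(\Cf+h_0).
\end{equation}
Moreover, for every $\epsilon>0$, we have $h_k\le\epsilon$ whenever
\begin{equation}
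\label{eq:count}
k\ \ge\ \frac{5n}{\lambda\epsilon}+\frac{n\|\mat{C}\|_\infty}{\epsilon}.
\end{equation}
\end{Thm}

The proof observes that, to first order, moving a column toward $\vec{s}_i$ is at least as good as moving it toward $\vec{t}_i^*$. On average, the latter move removes at least a fraction $\gamma_k/n$ of the error to first order. The remainder is an explicit square. Section~\ref{app:main} gives the details.

\begin{Remark}[Comparison to the theorem of \cite{FK21}]
Theorem~\ref{thm:main} contains the error bound and the curvature bound of \cite[Section 3.2.1]{FK21}. If $\|\mat{C}\|_\infty\le2/\lambda$, the threshold (\ref{eq:count}) is at most $7n/(\lambda\epsilon)$, against $16n/(\lambda\epsilon)$ in the original proof. Otherwise its additional term is half of the stated $2n\|\mat{C}\|_\infty/\epsilon$.

The original statement writes the additional term as $2nh_0/\epsilon\le2n\|\mat{C}\|_\infty/\epsilon$. The first quantity also suffices, since (\ref{eq:rate}) gives $h_k\le\epsilon$ for $k\ge4n/(\lambda\epsilon)+2nh_0/\epsilon$. The inequality between the two quantities should not be read literally, because Proposition~\ref{prop:tight}(ii) has $h_0=\|\mat{C}\|_\infty+1/\lambda$. Such an excess is absorbed by the term $\mathcal{O}(\frac{n}{\lambda\epsilon})$.
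\end{Remark}

\subsubsection{Linearization duality gap}

The convergence proof does not use duality, but its basic identity also yields the second theorem of \cite{FK21}. For $\mat{T}\in\mathcal{M}$, let $\mat{S}=(\vec{s}_1,\dots,\vec{s}_n)$ collect the vertices that Line 3 selects at $\mat{T}$. The linearization duality gap is
\[
g(\mat{T})=\sum_{i=1}^n\langle\nabla_if(\mat{T}),\vec{t}_i-\vec{s}_i\rangle
=\langle\mat{T}-\mat{S},\mat{C}\rangle+\frac1\lambda\langle(\mat{T}-\mat{S})\vec{1}_n,\mat{T}\vec{1}_n-\vec{a}\rangle ,
\]
and the Lagrangian of (\ref{eq:problem}) is
\[
L(\mat{X},\mat{\Lambda},\vec{\mu})=f(\mat{X})-\langle\mat{\Lambda},\mat{X}\rangle+\langle\vec{\mu},\mat{X}^T\vec{1}_m-\vec{b}\rangle .
\]

\begin{Thm}[\cite{FK21}]
\label{thm:gap}
Let $\mu_i=-\min_j(\nabla_if(\mat{T}))_j$, and let $\mat{\Lambda}\ge\mat{0}$ have the columns $\nabla_if(\mat{T})+\mu_i\vec{1}_m$. Then the Lagrangian duality gap $f(\mat{T})-\min_{\mat{X}\in\mathbb{R}^{m\times n}}L(\mat{X},\mat{\Lambda},\vec{\mu})$ equals $g(\mat{T})$.
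\end{Thm}

The proof, in Section~\ref{app:gap}, writes the Lagrangian as a constant plus a square.

\subsubsection{Iteration complexity and tightness}

Making each term of $\gamma_k\Cf+\gamma_k^2h_0$ at most $\epsilon/2$ shows that $h_k\le\epsilon$ also holds for
\[
k\ \ge\ \max\left\{\frac{8n\|\vec{b}\|^2}{\lambda\epsilon},\ 2n\sqrt{\frac{2h_0}{\epsilon}}\right\}.
\]
For uniform $\vec{b}$ we have $n\|\vec{b}\|^2=1$, so the term of order $1/\epsilon$ does not grow with $n$. Both terms of the error bound are necessary, even from the initial point used in \cite{FK21}.

\begin{Prop}
\label{prop:tight}
Fix $\vec{b}\in\Delta_n$, $\lambda>0$ and $k\ge0$, and let $\mat{T}^{(0)}=(b_1\vec{e}_1,\dots,b_n\vec{e}_1)$.
\begin{itemize}
\item[(i)] If $m\ge2(k+n)$, $\vec{a}=\vec{1}_m/m$ and $\mat{C}=\mat{0}$, then $h_k\ge\frac1{16}\gamma_k\Cf$.
\item[(ii)] If $n\ge2$, $m=2$, $\vec{a}=\vec{e}_2$ and $\vec{c}_i=c\,\vec{e}_1$ for all $i$, with $c>2/\lambda$, then $h_0=c+1/\lambda$ and $h_k\ge\frac14\gamma_k^2h_0$.
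\end{itemize}
\end{Prop}

Part (i) applies the standard sparsity lower bound for FW \cite{Clarkson,Jaggi} to each column. Part (ii) follows the mass that remains in the first row. Both are proved in Section~\ref{app:tight}.

\section{Conclusion}

The convergence theorem of Fukunaga and Kasai follows from an exact expansion of the objective, the diameter of a simplex, and a one-line induction. The direct proof needs no duality and no special initial point, and each term of its error bound is tight up to an absolute constant.

\appendix
\bigskip\bigskip
\noindent{\bf\LARGE Supplementary}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Expanding the square in $f$ gives, for all $\mat{X},\mat{T}\in\mathbb{R}^{m\times n}$,
\begin{equation}
\label{eq:square}
f(\mat{X})=f(\mat{T})+\sum_{i=1}^n\langle\nabla_if(\mat{T}),\vec{x}_i-\vec{t}_i\rangle+\frac1{2\lambda}\|(\mat{X}-\mat{T})\vec{1}_n\|^2 .
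\end{equation}
Any $\vec{x},\vec{y}\in\beta\Delta_m$ with $\beta\ge0$ have nonnegative entries, so
\begin{equation}
\label{eq:diam}
\|\vec{x}-\vec{y}\|^2\le\|\vec{x}\|^2+\|\vec{y}\|^2\le2\beta^2 .
\end{equation}
By (\ref{eq:square}), the expression in Definition~\ref{def:curv} equals $\|\vec{s}-\vec{t}_i\|^2/\lambda$. Hence $\Cf\le2\|\vec{b}\|^2/\lambda\le2/\lambda$.

\medskip\noindent
{\bf Error bound.} Write $\mat{T}=\mat{T}^{(k)}$ and $\theta=1/(k+2n)$, so that $\gamma_k/n=2\theta$. If column $i$ is drawn, then (\ref{eq:square}) and the minimality of $\vec{s}_i$ give
\begin{align*}
f(\mat{T}^{(k+1)})-f(\mat{T})
&=\gamma_k\langle\nabla_if(\mat{T}),\vec{s}_i-\vec{t}_i\rangle+\frac{\gamma_k^2}{2\lambda}\|\vec{s}_i-\vec{t}_i\|^2\\
&\le\gamma_k\langle\nabla_if(\mat{T}),\vec{t}^*_i-\vec{t}_i\rangle+\frac{\gamma_k^2}{2}C_f^{(i)} .
\end{align*}
By (\ref{eq:square}) with $\mat{X}=\mat{T}^*$, the inner products in the last line sum over $i$ to at most $f(\mat{T}^*)-f(\mat{T})$. Averaging over $i$ and then over the past gives
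\begin{equation}
\label{eq:rec}
h_{k+1}\le(1-2\theta)h_k+\theta\gamma_k\Cf .
\end{equation}
The bound $h_k\le\gamma_k\Cf+\gamma_k^2h_0$ holds at $k=0$, where $\gamma_0=1$. Suppose it holds at $k$. Since $h_0\ge0$, $0\le1-2\theta\le(1-\theta)^2$ and $(1-\theta)\gamma_k\le\gamma_k/(1+\theta)=\gamma_{k+1}$, inequality (\ref{eq:rec}) yields
\[
h_{k+1}\ \le\ (1-\theta)\gamma_k\Cf+(1-\theta)^2\gamma_k^2h_0\ \le\ \gamma_{k+1}\Cf+\gamma_{k+1}^2h_0 .
\]
Together with $\gamma_k\le1$, this proves (\ref{eq:rate}).

\medskip\noindent
{\bf Iteration count.} Every $\mat{T}\in\mathcal{M}$ is nonnegative with total mass one. Thus $|\langle\mat{T},\mat{C}\rangle|\le\|\mat{C}\|_\infty$, and the penalty lies in $[0,1/\lambda]$ by (\ref{eq:diam}). Therefore $h_0\le2\|\mat{C}\|_\infty+1/\lambda$. For $k\ge1$ we have $\gamma_k\le2n/k$, and $(k+2n)^2\ge8nk$ gives $\gamma_k^2\le n/(2k)$. So
\[
h_k\ \le\ \frac{2n}{k}\cdot\frac2\lambda+\frac{n}{2k}\Big(2\|\mat{C}\|_\infty+\frac1\lambda\Big)\ \le\ \frac nk\Big(\frac5\lambda+\|\mat{C}\|_\infty\Big),
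\]
which is at most $\epsilon$ under (\ref{eq:count}).
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

\begin{proof}
We substitute $\mat{\Lambda}$, use $-\mu_ib_i=\langle\nabla_if(\mat{T}),\vec{s}_i\rangle$, and apply (\ref{eq:square}):
\[
L(\mat{X},\mat{\Lambda},\vec{\mu})=f(\mat{X})-\sum_{i=1}^n\langle\nabla_if(\mat{T}),\vec{x}_i-\vec{s}_i\rangle
=f(\mat{T})-g(\mat{T})+\frac1{2\lambda}\|(\mat{X}-\mat{T})\vec{1}_n\|^2 .
\]
The minimum over $\mat{X}$ is $f(\mat{T})-g(\mat{T})$, attained at $\mat{X}=\mat{T}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

\begin{proof}
In both examples $f\ge0$ on $\mathcal{M}$ and $f(\vec{a}\vec{b}^T)=0$, so $f(\mat{T}^*)=0$.

(i) Let $N_i$ count the draws of column $i$ in the first $k$ iterations, so that $\E[N_i]=k/n$. The column $\vec{t}_i^{(k)}$ has at most $1+N_i$ nonzero entries. Nonnegativity and the Cauchy--Schwarz inequality give
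\[
2\lambda f(\mat{T}^{(k)})+\frac1m=\|\mat{T}^{(k)}\vec{1}_n\|^2\ge\sum_{i=1}^n\|\vec{t}_i^{(k)}\|^2\ge\sum_{i=1}^n\frac{b_i^2}{1+N_i}.
\]
By Jensen's inequality, the right side has expectation at least $n\|\vec{b}\|^2/(k+n)$. This is at least $2/m$, because $n\|\vec{b}\|^2\ge1$ and $m\ge2(k+n)$. Hence
\[
h_k\ge\frac{n\|\vec{b}\|^2}{4\lambda(k+n)}\ge\frac{\gamma_k}{16}\cdot\frac{2\|\vec{b}\|^2}{\lambda}\ge\frac1{16}\gamma_k\Cf .
\]

(ii) Let $x_k$ be the sum of the first row of $\mat{T}^{(k)}$. Then $f(\mat{T}^{(k)})=cx_k+x_k^2/\lambda$ and $x_0=1$, so $h_0=c+1/\lambda\le\frac32c$. Every column gradient is $(c+x_k/\lambda,\,-x_k/\lambda)^T$, so the algorithm always selects $\vec{s}_i=b_i\vec{e}_2$. It follows that $\E[x_{k+1}]=\big(1-\frac{2}{k+2n}\big)\E[x_k]$. The product telescopes, and for $n\ge2$,
\[
\E[x_k]=\frac{(2n-1)(2n-2)}{(k+2n-1)(k+2n-2)}\ge\Big(1-\frac1{2n}\Big)\Big(1-\frac1n\Big)\gamma_k^2\ge\frac38\gamma_k^2 .
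\]
Thus $h_k\ge c\,\E[x_k]\ge\frac14\gamma_k^2h_0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{PeyreCuturi}
G.~Peyr\'e and M.~Cuturi.
Computational optimal transport.
{\em Found. Trends Mach. Learn.}, 11(5--6):355--607, 2019.

\bibitem{Rabin}
J.~Rabin, S.~Ferradans, and N.~Papadakis.
Adaptive color transfer with relaxed optimal transport.
In {\em ICIP}, 2014.

\bibitem{Blondel}
M.~Blondel, V.~Seguy, and A.~Rolet.
Smooth and sparse optimal transport.
In {\em AISTATS}, 2018.

\bibitem{LJSP}
S.~Lacoste-Julien, M.~Jaggi, M.~Schmidt, and P.~Pletscher.
Block-coordinate Frank-Wolfe optimization for structural SVMs.
In {\em ICML}, 2013. arXiv:1207.4747.

\bibitem{FK21}
T.~Fukunaga and H.~Kasai.
Fast block-coordinate Frank-Wolfe algorithm for semi-relaxed optimal transport.
arXiv:2103.05857, 2021.

\bibitem{FK22}
T.~Fukunaga and H.~Kasai.
Block-coordinate Frank-Wolfe algorithm and convergence analysis for semi-relaxed optimal transport problem.
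In {\em ICASSP}, 2022. arXiv:2205.13766.

\bibitem{FW}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
{\em Nav. Res. Logist. Q.}, 3:95--110, 1956.

\bibitem{Clarkson}
K.~L. Clarkson.
Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm.
{\em ACM Trans. Algorithms}, 6(4), 2010.

\bibitem{Jaggi}
M.~Jaggi.
Revisiting Frank-Wolfe: Projection-free sparse convex optimization.
In {\em ICML}, 2013.

\bibitem{ZWRG}
L.~Zhang, G.~Wang, D.~Romero, and G.~B. Giannakis.
Randomized block Frank-Wolfe for convergent large-scale learning.
{\em IEEE Trans. Signal Process.}, 2017. arXiv:1612.08461.

\bibitem{BPS}
A.~Beck, E.~Pauwels, and S.~Sabach.
The cyclic block conditional gradient method for convex optimization problems.
{\em SIAM J. Optim.}, 25(4):2024--2049, 2015.

\bibitem{BHPW}
G.~Braun, J.~Halbey, S.~Pokutta, and Z.~Woodstock.
Flexible block-iterative analysis for the Frank-Wolfe algorithm.
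arXiv:2409.06931, 2024.

\bibitem{Bubeck}
S.~Bubeck.
Convex optimization: Algorithms and complexity.
{\em Found. Trends Mach. Learn.}, 8(3--4):231--357, 2015.

\end{thebibliography}

\end{document}
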